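# One Player Can Teach Independent Q-Learners to Cooperate in Repeated Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated $n$-player public goods game with multiplier $r>n/2$, one player can make full cooperation the best outcome for every opponent. Yet a strategy with this property has been seen to fail against just two independent learners. We prove that one player can restore cooperation among independent learners for every $n\ge3$ and every $1<r<n$. The opponents are discounted, memory-one, $\varepsilon$-greedy Q-learners who have settled into mutual defection. They must be sufficiently patient and explore rarely. Their learning rates must then be sufficiently small, of order $\alpha$, and the rates of different learners may differ by any fixed factor. The player uses only her own contributions and never sees a Q-table. After $O(1/\alpha)$ rounds, each round is fully cooperative with probability close to one. This lasts for exponentially many rounds, or forever if the learning rates decrease slowly. The theorem extends to a broad class of asymmetric and nonlinear games. For fixed $r$, and learners who have learned to defect after every outcome, the planning horizon needed is of exact order $n$.

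## Introduction

A multi-agent system is usually built from agents that learn separately. In a social dilemma they can learn their way into the tragedy of the commons (Hardin 1968). Defection then confirms itself, because an agent who tries cooperating alone only loses by it. A designer who controls a single agent would like to know whether that agent can bring the others out.

The repeated public goods game is the standard test. In each round $n$ players choose whether to contribute one unit, and the total is multiplied by $r\in(1,n)$ and shared equally. Building on the theory of unilateral payoff control (Press and Dyson 2012; Hilbe et al. 2014), Li and Hao (2019) found memory-one strategies against which an opponent can reach the cooperative payoff only if everybody cooperates. They also met two obstacles. Such strategies exist only for $r>n/2$. Moreover, in their three-player experiment, cooperation collapsed when the two opponents learned independently. It was recovered when the two were merged into one learning alliance.

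Later work approaches the second obstacle from several directions. Opponent shaping (Foerster et al. 2018) has been tested experimentally in groups (Souly et al. 2023). A mediator can steer no-regret learners by paying them (Zhang et al. 2023). Arslantas, Yuceel, and Sayin (2024) formulate the manipulation of memoryless Q-learners as a control problem for a player who tracks their tables. Zhang, Du, and Dong (2026) give controllability conditions for continuous-time regularized learners whose initial state is known. The closest theorem is due to Bertrand et al. (2025). They show that two Q-learners in the prisoner's dilemma move from defection to cooperation if they share one table and that table starts from suitably optimistic values. For separate tables, strict Bellman solutions are locally stable in the mean dynamics (Geng et al. 2026), and rare runs of exploration eventually move two learners between policies (Meylahn and Schäfer 2026). None of these results lets one player lead a group of separate Q-learners out of defection.

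In this work we construct a strategy that does so, for patient learners with small exploration and learning rates. It has three steps.

1. The focal player gives generously, which raises the values that the learners attach to her cooperation.
2. At one chosen state she withdraws. Every action tried there now disappoints, so each learner's values fall until they are nearly tied. All learners become undecided together, even though they learn at different speeds.
3. She tests the group until everybody cooperates at once, and reinforces that choice.

Applying the last two steps at two states installs a convention that a memory-one strategy can sustain.

The fact that falling values can push Q-learners toward cooperation comes from Banchio and Mantegazza (2022) and Bertrand et al. (2025), and the latter also pass through two states in turn. What is new here is that a player creates the optimism herself and uses it to synchronize any number of separate tables that she cannot see.

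The result matters in three ways. First, neither obstacle is intrinsic once the goal is to make learners cooperate: any group size and any $r>1$ will do. Second, the method covers many games and lets the focal player choose among the outcomes that benefit all learners (Theorem 1). Third, it shows that the limiting resource is the learners' patience, and it determines the order of patience required for fixed $r$ (Theorem 2).

## Repeated Multiplayer Games with Learning Players

A focal player chooses $b\in\{0,1\}$. Each of $m\ge2$ learners chooses $x_j\in A_j$, where $2\le|A_j|\le K$. The outcome $(b,x)$ is observed by everyone and gives learner $j$ the payoff $u_j(b,x)$.

Fix two profiles $d$ and $c$ of the learners that differ in at least two coordinates. We normalize $u_j(0,d)=0$ and assume $|u_j|\le U$.

**Definition 1.** The game is a *dilemma with target* $(1,c)$ if there are $\theta,g,h>0$ such that, for every learner $j$:

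- (G1) $u_j(0,a,d_{-j})\le-\theta$ for all $a\ne d_j$;
- (G2) some action $a_j^+$ has $u_j(1,a_j^+,x_{-j})\ge g$ for all $x_{-j}$;
- (G3) $u_j(1,c)\ge h$.

So $d$ is a strict equilibrium among the learners when $b=0$, action $1$ lets each learner secure some gain, and everyone prefers the target to $(0,d)$. Note that $\theta,g,h\le U$.

In the public goods game, let $b,x_j\in\{0,1\}$ be the contributions and multiply all payoffs by $n/r$. Then $m=n-1$ and
$$u_j=b+\sum_{i\ne j}x_i-\theta x_j,\qquad \theta=\frac nr-1. \tag{1}$$
This is a dilemma whose target is full cooperation, with $K=2$, $U=m$, $g=1$ and $h=n(r-1)/r$.

The *state* of a round is the previous outcome, and the round is a *visit* to that state. States $(0,x)$ are *low* and states $(1,x)$ are *high*. Two high states play a special role:
$$s_1=(1,d),\qquad s_2=(1,c).$$

Each learner runs Q-learning (Watkins and Dayan 1992) on a table of his own. At state $s$, learner $j$ explores with probability $\varepsilon_j$ by drawing a uniform action. Otherwise he plays a *greedy* action, that is, a maximizer of $Q_j(s,\cdot)$, with any tie-breaking rule. All players randomize independently. After the outcome $o_t$ of round $t$, he updates the entry he used:
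$$Q_j(s,x_j)\leftarrow(1-\alpha_{j,t})Q_j(s,x_j)+\alpha_{j,t}\,y,\qquad y=u_j(o_t)+\gamma_jV_j(o_t),$$
where $V_j(o)=\max_aQ_j(o,a)$. We call $y$ the *sample*. The states are those of the learners in Li and Hao (2019), who use an average-reward variant of this rule.

**Definition 2.** Learners are *admissible* for $(\gamma_0,\gamma_1,\Lambda,M,\varepsilon,\alpha)$, with $\Lambda\ge1$, if:

- $0\le\gamma_0\le\gamma_j\le\gamma_1<1$ and $\varepsilon/\Lambda\le\varepsilon_j\le\varepsilon$;
- the learning rates are deterministic, and $0\le\alpha_{j,t}\le\bar\alpha_t\le\alpha$ for a nonincreasing sequence $\bar\alpha_t$;
- $\alpha_{j,t}\ge\alpha/\Lambda$ for $t\le\alpha^{-2}$;
- the initial entries lie in $[-M,M]$, where $M\ge U/(1-\gamma_1)$.

Throughout, $\gamma_0$ and $\gamma_1$ denote these two bounds. All entries and samples stay in $[-M,M]$, so one update moves an entry by at most $2M\alpha$. In every round, each profile $x$ has probability at least $\varepsilon_*=(\varepsilon/(\Lambda K))^m$. A round is *noisy* if some learner explores, which has probability at most $m\varepsilon$. Otherwise it is *quiet*.

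**Definition 3.** The tables are *collapsed* if, for every learner $j$ and every low state $s$,
$$|Q_j(s,d_j)|\le\theta/4,\qquad Q_j(s,a)\le-3\theta/4\quad(a\neq d_j).$$
They are *fully collapsed* if this holds at all states.

Collapsed tables are arbitrary at high states. We will see that they are what prolonged mutual defection produces.

Our error probabilities involve
$$\mathcal E_T=\sum_{t=1}^Te^{-\kappa/\bar\alpha_t}$$
for a constant $\kappa>0$. With constant rates, $\mathcal E_T\le e^{-\kappa/(2\alpha)}$ for all $T\le e^{\kappa/(2\alpha)}$. With $\bar\alpha_t=\alpha(1+\alpha^2t)^{-\omega}$ and $0<\omega\le1$,
$$\mathcal E_\infty\le\alpha^{-2}\int_1^\infty e^{-\kappa x^\omega/\alpha}\,dx\longrightarrow0\qquad(\alpha\to0).$$

The next two lemmas are a finite-time form of the noise decomposition of Tsitsiklis (1994). The *mean sample* $\bar y$ is the expectation of $y$ given the past and the learner's own current action. To each entry attach a variable $W$, initially $0$. Whenever the entry is updated, set $W\leftarrow(1-\alpha_{j,t})W+\alpha_{j,t}(y-\bar y)$. For $\eta>0$, let $\mathcal G_T$ be the event that all these variables stay in $[-\eta,\eta]$ through round $T$.

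**Lemma 1.** *Let $\alpha\le\eta/(8M)$ and $\kappa=\eta^2/(4M^2)$. Under any focal strategy, $\mathbb P(\mathcal G_T)\ge1-C\mathcal E_T$, where $C$ is twice the number of entries.*

*Proof.* Fix an entry. Let $\hat\alpha_t$ be its learning rate in round $t$, or $0$ if it is not updated, and write $\xi_t=y-\bar y$.

Suppose $W_t>\eta$. Let $t_0$ begin the last uninterrupted stretch of rounds up to $t$ on which $W>\eta/2$. Then $W_{t_0}\le3\eta/4$, and so
$$S_t:=\sum_{t_0<i\le t}\hat\alpha_i(\xi_i-\eta/2)>\eta/4.$$

For a fixed $t_0$, put $\lambda=\eta/(M^2\bar\alpha_{t_0})$. By Hoeffding's lemma, the conditional expectation of $e^{\lambda\hat\alpha_i\xi_i}$ is at most $e^{\lambda^2\hat\alpha_i^2M^2/2}\le e^{\lambda\hat\alpha_i\eta/2}$. Hence $e^{\lambda S_t}$ is a nonnegative supermartingale. By the maximal inequality, $S_t$ ever exceeds $\eta/4$ with probability at most $e^{-\kappa/\bar\alpha_{t_0}}$. Sum over $t_0$, over entries and over both signs. ∎

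A *bound* is a requirement $Q_j(s,a)\le z$ or $Q_j(s,a)\ge z$. An equality counts as two bounds. For a family of bounds, let $\Delta\ge0$ be the largest current violation.

The family is *supported* in a round if the mean sample of each updated entry violates that entry's bounds by at most $\gamma_1\Delta+\eta$. A *sweep* is an interval in which every entry of the family receives learning rates summing to at least $1$. Put $\nu=3\eta/(1-\gamma_1)$.

**Lemma 2.** *Suppose a family is supported in rounds $t_0+1,\dots,t$, where $t\le T$, and these rounds contain $k\ge0$ disjoint sweeps. On $\mathcal G_T$,*
$$\Delta_t\le\Big(\frac{1+\gamma_1}2\Big)^k\Delta_{t_0}+\nu .$$

*Proof.* The quantities $Q-W$ follow the update rule with $\bar y$ in place of $y$. Put $\zeta=2\eta/(1-\gamma_1)$. Let $D\ge0$ be the largest amount by which their violation of a bound exceeds $\zeta$. Then $D\le\Delta\le D+\zeta+\eta$.

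A mean sample therefore violates its bound by at most $\gamma_1(D+\zeta+\eta)+\eta\le\gamma_1D+\zeta$. Hence $D$ never increases, and a sweep multiplies it by at most $\gamma_1+(1-\gamma_1)/e\le(1+\gamma_1)/2$. Finally, $\zeta+\eta\le\nu$. ∎

## Cooperation Teaching Strategy

Li and Hao define enforcement by the payoffs that an opponent could obtain. Our definition concerns what the learners actually do.

**Definition 4 (Teachable target).** Fix $\gamma_0,\gamma_1,\Lambda$ and a class of initial tables. The target is *teachable* if for all $M\ge U/(1-\gamma_1)$, all $\delta>0$ and all sufficiently small $\varepsilon>0$, there are $C,\kappa>0$ with the following property. For each sufficiently small $\alpha$, the focal player has one strategy, based only on past outcomes, such that for all admissible learners starting in the class, every initial state and every $T\ge C/\alpha$:

1. With probability at least $1-\delta-C\mathcal E_T$, each $c_j$ is the unique greedy action at $s_1$ and at $s_2$ in all rounds from $C/\alpha$ to $T$.
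2. $\mathbb P\{o_T=(1,c)\}\ge1-\delta-C\mathcal E_T$.

The strategy may depend on the game and on the parameter ranges. It may not depend on the tables or on the parameters of individual learners. We begin with a necessary condition.

**Proposition 1.** *In the public goods game (1), suppose $1/(1-\gamma_1)<n/r-1$. Then full cooperation is not teachable from fully collapsed tables, even by a player who sees the tables.*

*Proof.* Put $H=1/(1-\gamma_1)<\theta$. Start from $Q_j(s,d_j)=0$ and $Q_j(s,c_j)=-\theta$ at all states. Choose $\eta$ with $\nu<(\theta-H)/2$, and let $2Mm\varepsilon\le\eta$. At all states, consider the bounds
$$0\le Q_j(s,d_j)\le H,\qquad Q_j(s,c_j)\le H-\theta.$$

While $\Delta<(\theta-H)/2$, defection is the unique greedy action everywhere. If no other learner explores, the sample for $d_j$ lies in $[-\gamma_1\Delta,\,H+\gamma_1\Delta]$ for either value of $b$, because $1+\gamma_1H=H$. The sample for $c_j$ is at most $H-\theta+\gamma_1\Delta$. Exploration by the others shifts the mean by at most $\eta$, so the family is supported.

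By Lemma 2 and induction, $\Delta\le\nu$ through round $T$ on $\mathcal G_T$. Thus cooperation never becomes greedy on this event. By Lemma 1, this contradicts Definition 4 for $T=\lceil C/\alpha\rceil$ and small $\alpha$. ∎

We now describe the strategy. For a parameter $\beta>0$, put
$$\tau_2=8\Lambda K\beta,\qquad\tau_1=2\Lambda K(2\tau_2+3\beta),\qquad\ell=5U(1+1/\beta)e^{2\tau_1},\qquad p=\frac g{8\ell}. \tag{2}$$
For a second parameter $L\ge\ell$, we require
$$1-\gamma_0\le\min\Big\{\frac g{8\ell},\ \frac h{8L}\Big\}. \tag{3}$$

Given $\gamma_1,M,\delta$, the remaining constants are chosen in this order:

1. Choose $\eta$ so that $\nu=\theta/16$, and put $q=\eta/(4M)$ and $B=\lceil4\Lambda KM/U\rceil$.
2. Take $\varepsilon$ small. In particular, $m\varepsilon\le q$.
3. Take a constant $C_0$ and an integer $w$ large.
4. Take $\alpha$ small.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$ with everything else fixed. They are uniform over admissible learners.

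> **Algorithm 1: The teaching strategy**
>
> At every low state, in every phase, play $1$ with probability $q$. Such a play is an *invitation*. At high states, act as follows.
>
> **Phase 1.** During the first $\lceil C_0/\alpha\rceil$ rounds, play $1$ with probability $1-p$.
>
> **Phase 2.** Run Write$(s_1,\tau_1)$. Play $0$ at all other high states.
>
> **Phase 3.** Run Write$(s_2,\tau_2)$. Play $1$ at $s_1$ and $0$ at all other high states.
>
> **Phase 4.** From now on, play $1$ at $s_1$ and $s_2$, and $0$ at all other high states.
>
> **Write$(s,\tau)$** governs the visits to $s$. Play $0$ for $\lceil\tau/\alpha\rceil$ visits (a *withdrawal*). Then play $1$ for $w$ visits (a *probe*). If all $w$ outcomes equal $s_2$, accept the probe and end the phase. Otherwise withdraw for $Bw$ visits and probe again.

The first step of the analysis shows that the low states provide a fixed reference level.

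**Lemma 3.** *Start from collapsed tables, and let the focal player act arbitrarily at high states. On $\mathcal G_T$, through round $T$, each $d_j$ is the unique greedy action at all low states, and every sample in a round with $b=0$ lies in $[-2U,2U]$.*

*Proof.* At low states take the bounds
$$Q_j(s,d_j)=0,\qquad Q_j(s,a)\le-\theta\quad(a\ne d_j). \tag{4}$$
Suppose $d$ is the unique greedy profile at low states, so that $|V_j|\le\Delta$ there. Given $j$'s action $a$, the outcome is $(0,a,d_{-j})$ except with probability $q+m\varepsilon\le\eta/(2M)$. By (G1), the family is supported.

The supposition holds whenever $\Delta<\theta/2$. Initially $\Delta\le\theta/4$, so Lemma 2 and induction give $\Delta\le\theta/4+\nu<\theta/2$ throughout. In particular $|V_j|\le U$ at low states, which bounds the samples. ∎

The same family explains Definition 3. If the focal player always plays $0$ and $d$ remains uniquely greedy at low states for enough sweeps, Lemma 2 shows that the tables become collapsed, wherever they began.

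Call the tables *charged* if for each $j$ there is $\ell_j\ge\ell$ such that all of $j$'s entries at high states lie in $[\ell_j,\min\{e^\beta\ell_j,L\}]$.

**Lemma 4.** *Let $\beta=\log(24U/g)$ and $L=e^\beta\ell$. For large $C_0$, Phase 1 ends with charged tables with probability $1-o(1)$.*

*Proof.* Work on the event of Lemma 1. At high states take the bounds
$$2\ell-2U\le Q_j(s,a)\le2U/p\quad\text{for all }a,\qquad Q_j(s,a_j^+)\ge2\ell .$$
They are supported whatever the learners play. By Lemma 3, every mean sample is at most
$$(1-p)(U+2U/p)+2pU+\gamma_1\Delta\le2U/p+\gamma_1\Delta.$$
By (3), $(1-p)\gamma_j\ge1-2p$. Also $4p\ell=g/2$ and $3pU\le g/2$. By (G2), the mean sample for $a_j^+$ is therefore at least
$$(1-p)(g+2\gamma_j\ell)-2pU-\gamma_1\Delta\ge2\ell+g/2-3pU-\gamma_1\Delta\ge2\ell-\gamma_1\Delta.$$
For another action, replace $g$ by $-U$. This loses at most $2U$.

In any two consecutive rounds, each entry is updated with probability bounded below independently of $\alpha$. So any fixed number of sweeps takes $O(1/\alpha)$ rounds with probability $1-o(1)$. Lemma 2 then gives $\Delta\le U$. All high entries lie in $[2\ell-3U,\,3U/p]\subseteq[\ell,L]$, and we take $\ell_j=\ell$. ∎

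Lemmas 5–7 hold for any $\beta$ and $L$ satisfying (3), provided Phase 1 lasts $O(1/\alpha)$ rounds and ends with charged tables.

Put $z_j=\ell_je^{-\beta-2\tau_2}$, so that $5U(1+1/\beta)\le z_j\le L$. Every $z\ge5U(1+1/\beta)$ satisfies $e^{-\beta}z\le z-5U$. Hence
$$\ell_j-U\ge e^{-\beta}\ell_j\ge z_j,\qquad e^\beta\ell_j\,e^{-\tau_1/(2\Lambda K)}=e^{-\beta}z_j\le z_j-5U. \tag{5}$$

When the outcome is $s_2$, conditions (G3) and (3) make the sample at least $\min\{V_j(s_2),4L\}+h/2$. With $\rho=h/(2\Lambda)$, this gives the following rule up to round $\alpha^{-2}$.

> **(R)** If the outcome is $s_2$ and the updated entry is at most $\min\{V_j(s_2),4L\}$, then that entry rises by at least $\rho\alpha$.

Define the *lead* and the *imbalance* of learner $j$ at state $s$ by
$$\mu_j(s)=Q_j(s,c_j)-\max_{a\ne c_j}Q_j(s,a),\qquad\Phi_j(s)=\sum_a\log\frac{Q_j(s,a)}{\min_{a'}Q_j(s,a')}.$$
We use $\Phi_j$ only when the entries are positive. Any two of them then differ by at most $M\Phi_j$. A probe is *balanced* if it starts with $M\Phi_j\le\rho w\alpha/2$ for all $j$.

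A round after Phase 1 is *active* if it is an invitation or a visit to a high state. Fix an integer $k$ with $((1+\gamma_1)/2)^k\le1/8$, and put
$$\tau_3=\Lambda k+1,\qquad C_1=4(\tau_1+\tau_2+\tau_3+1).$$
The *early period* consists of Phases 2 and 3, together with Phase 4 until it has made $\lceil\tau_3/\alpha\rceil$ visits to $s_2$.

We distinguish four failures. The integer $N$ is chosen in Lemma 6 and does not depend on $\alpha$.

- (F1) Some $|W|$ exceeds $\eta$.
- (F2) More than $U/(4M\alpha)$ of the first $C_1/\alpha$ active rounds are noisy.
- (F3) A probe is unbalanced, or $N$ probes of one phase are rejected.
- (F4) After Write has finished at a state, some lead there is at most $0$.

Lemmas 5–7 concern the process stopped at the first failure or at round $\alpha^{-2}$. A lower bound on the probability of an event means that either the event occurs or the process stops first. By Lemma 1, (F1) has probability $o(1)$.

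**Lemma 5.** *Failure (F2) has probability $o(1)$, and the early period ends within $O(1/\alpha)$ rounds with probability $1-o(1)$. During the early period, noisy visits move any high entry by at most $U/2$ in total. During Phase 2, the entries at $s_2$ stay in $[\ell_j-U,\min\{e^\beta\ell_j,L\}]$.*

*Proof.* Whether a round is active is independent of the exploration in that round. Since $C_1$ does not depend on $\varepsilon$, we may assume $m\varepsilon C_1\le U/(8M)$. The law of large numbers then bounds (F2).

Let $s$ be $s_1$ in Phase 2 and $s_2$ afterwards. Within a phase, any four consecutive quiet active rounds include a visit to $s$. Indeed, after $b=0$ the next active round is an invitation, and a quiet invitation leads to $s_1$. After Phase 2, a quiet visit to $s_1$ leads to $s_2$.

So each block of four active rounds within a phase contains a noisy round or a visit to $s$. The early period has at most $(\tau_1+\tau_2+\tau_3)/\alpha+O(1)$ such visits. Without (F2), it therefore lies within the first $C_1/\alpha$ active rounds. Each round is active with probability at least $q$, which gives the time bound. Noisy visits move an entry by at most $2M\alpha\cdot U/(4M\alpha)=U/2$.

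In Phase 2, each visit to $s_2$, except possibly one in the first round, follows a noisy invitation or one of the $O(1)$ probe visits. Together these visits move an entry by at most $U/2+O(\alpha)$. They only lower it, because their samples are at most $2U$. ∎

The next lemma synchronizes the learners.

**Lemma 6.** *The integer $N=N(w)$ can be chosen so that (F3) has probability at most $\delta_w$, where $\delta_w\to0$ as $w\to\infty$. Moreover:*

1. *Phase 2 ends with all of $j$'s entries at $s_1$ at most $z_j-4U$.*
2. *During Phase 3, $j$'s entries at $s_2$ lie in $[z_j-o(1),\,L+o(1)]$.*
3. *Each of these phases ends with all leads at its state at least $\rho w\alpha/2$.*

*Proof.* Consider Write$(s,\tau)$. By Lemma 5 and (5), the entries at $s$ start in $[\ell_j,e^\beta\ell_j]$ if $s=s_1$, and in $[e^{-\beta}\ell_j,e^\beta\ell_j]$ if $s=s_2$. In both cases $\Phi_j\le2K\beta$ initially.

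*Levels.* In a withdrawal the sample lies in $[-2U,2U]$. An updated entry of size at least $4U$ is therefore multiplied by a factor in
$$[1-3\alpha/2,\ 1-\alpha/(2\Lambda)]\subseteq[e^{-2\alpha},\ e^{-\alpha/(2\Lambda)}]. \tag{6}$$
Only $O(1)$ visits follow the first withdrawal. By induction, each entry stays above $e^{-2\tau}$ times its initial value, less $O(\alpha)$. By (2), all entries thus remain at least $4U$, so (6) always applies. No entry rises by more than $O(\alpha)$. This proves claim 2.

The first withdrawal lowers the sum of the logarithms of $j$'s entries by at least $\tau/(2\Lambda)$. Afterwards his smallest entry is at most $e^\beta\ell_je^{-\tau/(2\Lambda K)}+O(\alpha)$. During a balanced probe, all his entries are within $O(\alpha)$ of the smallest. For $s=s_1$, (5) shows that they are at most $z_j-4U$. This proves claim 1.

Rule (R) therefore applies throughout every balanced probe. At $s_1$ this is because $V_j(s_2)\ge z_j$, and at $s_2$ it follows from claim 2. An accepted balanced probe raises each lead by at least $\rho w\alpha$, starting from at least $-\rho w\alpha/2$. This proves claim 3.

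*Withdrawal creates ties.* By (6), a withdrawal visit raises $\Phi_j$ by at most $2K\alpha$. Suppose the visit is quiet and $\Phi_j\ge2K\alpha$. The learner plays a largest entry, which is at least $e^{2\alpha}$ times the smallest. The minimum is then unchanged, and $\Phi_j$ falls by at least $\alpha/(2\Lambda)$.

Put $Z_j=\exp(\Phi_j/(2K\alpha))$ and $\chi=e^{-1/(8\Lambda K)}$. For small $\varepsilon$ we have $\chi^2+em\varepsilon\le\chi$. Each withdrawal visit then satisfies
$$\mathbb E[Z_j^{\rm new}\mid\text{past}]\le\chi Z_j+e^2 .$$
A withdrawal that starts from imbalance $\Phi_j$ and lasts at least $4\Lambda\Phi_j/\alpha$ visits thus ends with
$$\mathbb E Z_j\le\bar Z:=1+\frac{e^2}{1-\chi}, \tag{7}$$
conditionally on the history at its start.

The first withdrawal is long enough because $\tau\ge8\Lambda K\beta$. A probe visit changes one logarithm by at most $M\alpha/(2U)$, so it changes $\Phi_j$ by at most $KM\alpha/(2U)$. A balanced probe therefore ends with $\Phi_j\le KMw\alpha/U$. By the choice of $B$, the following withdrawal is also long enough.

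*Probes.* By (7) and Markov's inequality, the next probe is unbalanced with conditional probability at most
$$m\bar Ze^{-\rho w/(4KM)}. \tag{8}$$
Fix an integer $J>2KM\log(2m\bar Z)/\rho$, and take $w\ge2J$. With probability at least $1/2$, all $Z_j$ are at most $2m\bar Z$. The probe is then balanced, and all leads exceed $-\rho J\alpha$.

With probability at least $\varepsilon_*^J$, its first $J$ outcomes are $s_2$. By (R), all leads are then positive. If the remaining visits are quiet, the probe is accepted. So each probe is accepted with conditional probability at least
$$\pi=\tfrac12\varepsilon_*^J(1-m\varepsilon)^w .$$

Take $N=\lceil w/\pi\rceil$. Over the two phases, (F3) has probability at most
$$\delta_w=2e^{-w}+2Nm\bar Ze^{-\rho w/(4KM)} .$$
For small $\varepsilon$ we have $1-m\varepsilon\ge e^{-\rho/(8KM)}$, and then $\delta_w\to0$. ∎

The leads created so far are only of order $\alpha$. We must show that they survive and grow, even though Phase 3 lowers the value of $s_2$, on which the lead at $s_1$ depends.

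**Lemma 7.** *Failure (F4) has probability at most $2me^{-\rho w/(4M)}+o(1)$. With probability $1-o(1)$, by a fixed round $T_0=O(1/\alpha)$ Phase 4 has begun and*
$$Q_j(s,c_j)\ge3L,\qquad Q_j(s,a)\le2L\qquad(s\in\{s_1,s_2\},\ a\ne c_j). \tag{9}$$

*Proof.* At high states other than $s_1$ and $s_2$, the focal player now always plays $0$. By Lemma 3, their entries stay at most $L$.

*Upper bounds.* Let $s$ be a state at which Write has finished, and let $a\ne c_j$. If $j$ plays $a$ at $s$ and nobody else explores, the outcome is $(1,a,c_{-j})$. This is not $s_2$. It is not $s_1$ either, since $c$ and $d$ differ in at least two coordinates. So the bounds
$$Q_j(s,a)\le L+U \tag{10}$$
are supported. They hold when Write finishes. By Lemma 2, these entries stay below $L+U+\nu\le2L$.

*Lower bounds.* In Phase 4 consider
$$Q_j(s_2,c_j)\ge4L,\qquad Q_j(s_1,c_j)\ge4L. \tag{11}$$
The mean sample for either entry is at least $h+\gamma_j(4L-\Delta)-\eta\ge4L-\gamma_1\Delta-\eta$, by (3). This estimate uses only the bounds at $s_2$. Thus the whole family is supported, and so is its part at $s_2$.

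The early period contains at least $(\tau_3-1/4)/\alpha$ quiet visits to $s_2$ in Phase 4. These make up $k$ sweeps for the part at $s_2$, whose initial violation is at most $4L$. By Lemma 2, $V_j(s_2)\ge3L$ at all times after the early period.

*Small leads grow.* Let $s$ be a finished state with $0<\mu_j(s)\le U$. We check that (R) applies to $Q_j(s,c_j)$. This entry is at most $2L+U\le3L$. That suffices at $s_2$, and it suffices at $s_1$ after the early period.

During the early period, the entries for $a\ne c_j$ at a finished state change only in noisy visits. Lemmas 5 and 6 then give
$$Q_j(s_1,c_j)\le(z_j-4U)+U/2+U<z_j-U\le V_j(s_2).$$
So (R) applies in this case too.

A quiet visit to a finished state has outcome $s_2$. It therefore raises a lead in $(0,U]$ by at least $\rho\alpha$, while any visit changes a lead by at most $2M\alpha$. For small $\varepsilon$ we have $e^{-\rho/(2M)}+em\varepsilon\le1$. Then $\exp(-\mu_j(s)/(2M\alpha))$ is a supermartingale as long as the lead is in $(0,U]$.

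By claim 3 of Lemma 6, the lead reaches $0$ before exceeding $U$ with probability at most $e^{-\rho w/(4M)}$. Each later return to $(0,U]$ starts above $U-2M\alpha$, and so ends at or below $0$ with probability at most $e^{1-U/(2M\alpha)}$. There are at most $\alpha^{-2}$ returns. Summing over learners and over the two states bounds (F4).

Finally, in Phase 4 both $s_1$ and $s_2$ receive a quiet visit within a bounded number of rounds, with probability bounded below independently of $\alpha$. From $s_2$, for example, one exploration leads to another high state, then to a low state, and an invitation then leads to $s_1$. So any fixed number of sweeps of (11) takes $O(1/\alpha)$ rounds with probability $1-o(1)$. After enough sweeps, the bound of Lemma 2 is at most $L$, which gives (9). ∎

We can now prove the main result.

**Theorem 1.** *For every dilemma with target $(1,c)$ and every $\Lambda\ge1$, there is $\gamma_0<1$ such that the target is teachable from collapsed tables for every $\gamma_1\in[\gamma_0,1)$. It suffices to satisfy (3) with $\beta=\log(24U/g)$ and $L=e^\beta\ell$.*

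*Proof.* Use Algorithm 1. By Lemmas 1 and 4–7, for large $w$ and small $\alpha$, round $T_0$ is reached without failure and with (9) in force, with probability at least $1-\delta/2$.

Suppose also that $\mathcal G_T$ holds. As long as all leads are positive, the families (10) and (11) remain supported. Lemma 2 then keeps (9) in force, since the required sweeps have already taken place. In turn, (9) makes all leads at least $L$. By induction, (9) holds from round $T_0$ through round $T$. This step needs no lower bound on the learning rates, so it remains valid after round $\alpha^{-2}$. Lemma 1 now gives condition 1 of Definition 4.

For condition 2, let $F_t$ be the event that Phase 4 has begun by $T_0$ and that, in rounds $T_0,\dots,t$, the unique greedy profile is $d$ at low states and $c$ at $s_1,s_2$. Put $f_t=\mathbb P(F_t,\ o_t\ne s_2)$.

Under these greedy profiles, play that is away from $s_2$ is at $s_2$ three rounds later with probability at least $q(1-m\varepsilon)^3\ge q/2$. Play at $s_2$ leaves it within three rounds with probability at most $3m\varepsilon$. Hence $f_{t+3}\le(1-q/2)f_t+3m\varepsilon$, and
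$$f_T\le\frac{6m\varepsilon}q+(1-q/2)^{\lfloor(T-T_0)/3\rfloor}.$$
Since $q$ was fixed before $\varepsilon$, this is at most $\delta/2$ for small $\varepsilon$ and all $T\ge C/\alpha$, with $C$ large. Adding the probability that $F_T$ fails completes the proof. ∎

## Teaching in Public Goods Games and on Collusive Players

By (1), Theorem 1 applies to every public goods game with $n\ge3$ and $1<r<n$. If the learners have learned to defect at all states, a slower first phase attains the order of patience that Proposition 1 requires.

**Theorem 2.** *Consider the public goods game with $n\ge3$ and $1<r<n$, and start from fully collapsed tables.*

1. *Full cooperation is teachable if*
$$\frac1{1-\gamma_0}\ge3\cdot10^5\,\Lambda^2\max\Big\{n,\ \frac r{r-1}\Big\}.$$
2. *It is not teachable if $1/(1-\gamma_1)<n/r-1$.*

*For fixed $r$ and $\Lambda$, the planning horizon $1/(1-\gamma)$ needed is therefore $\Theta(n)$.*

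*Proof.* Part 2 is Proposition 1. For part 1, take $\beta=1/(280\Lambda^2)$ and $L=9\ell$. Then $\tau_1\le1/2$ and $\ell\le3820\Lambda^2m$, so the hypothesis implies (3). It remains to replace Phase 1 by a procedure that charges the tables for these parameters. The rest of the proof of Theorem 1 is unchanged.

Suppose the focal player plays $0$ with probability $p'\in[p,1]$ at high states. Put
$$v_j(p')=\frac{1-p'}{1-\gamma_j(1-p')},\qquad\text{so that}\qquad v_j=(1-p')(1+\gamma_jv_j).$$
Let $\mathcal B(p')$ consist of (4) at low states and, at high states,
$$Q_j(s,d_j)=v_j(p'),\qquad Q_j(s,c_j)\le v_j(p')-\theta .$$
While $\Delta<\theta/2$, defection is uniquely greedy everywhere. By (1), the mean sample for action $x_j$ at a high state is then within $\gamma_1\Delta+\eta$ of $v_j(p')-\theta x_j$. Thus $\mathcal B(p')$ is supported.

Initially $\mathcal B(1)$ has violation at most $\theta/4$. Lower $p'$ from $1$ to $p$ in steps of size at most $\theta p^2/8$. Since $|v_j'|\le p^{-2}$, each step raises the violation to at most $3\theta/8$. By Lemma 2, it then stays at most $3\theta/8+\nu<\theta/2$ and returns to $\theta/4$ after a fixed number of sweeps. Holding each value of $p'$ for $O(1/\alpha)$ rounds provides these sweeps with probability $1-o(1)$.

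At $p'=p$, add the bounds $Q_j(s,c_j)\ge v_j(p)-\theta$ at high states. The original family keeps defection greedy, so the enlarged family is supported as well. After $O(1/\alpha)$ further rounds, with probability $1-o(1)$, all high entries lie in $[v_j(p)-2\theta,\ v_j(p)+\theta]$.

Since $1-\gamma_j\le p=1/(8\ell)$, we have $3\ell\le v_j(p)\le8\ell$. Take $\ell_j=v_j(p)-2\theta\ge\ell$. Since $\beta\ell\ge5U$, we get $\ell_j+3\theta\le\min\{e^\beta\ell_j,\,9\ell\}$. The tables are charged. ∎

The condition in part 2 can be written as $r/n<(1-\gamma_1)/(2-\gamma_1)$. For myopic learners it reads $r<n/2$, the boundary that Li and Hao found for their notion of enforcement. This obstruction recedes as the learners become patient.

Theorem 1 uses neither symmetry nor linearity, and one learner may act for several players.

**Corollary 1.** *In each of the following games, the stated target is teachable to sufficiently patient learners from collapsed tables.*

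1. *Nonlinear public goods. There are $n\ge3$ players. Player $j$ receives $f_j(k)$ when $k$ players contribute, and pays $e_j$ to contribute. Each $f_j$ is strictly increasing, with $f_j(1)-f_j(0)<e_j<f_j(n)-f_j(0)$. The target is full cooperation.*
2. *Colluding alliances. In the linear game, the opponents form at least two alliances, each with fewer than $n/r$ members. Each alliance is one Q-learner that chooses its members' actions and receives their total payoff. The target is full cooperation.*
3. *Pricing. Firms choose from finite price lists, and the lowest prices form a strict Nash equilibrium. Each firm's profit at its lowest price strictly increases in every rival's price. The target is any price vector that raises the focal price, at least two other prices, and every learner's profit.*

*Proof.* Let $(0,d)$ be universal defection, or the vector of lowest prices. Condition (G1) is assumed in cases 1 and 3. In case 2, each contribution changes the payoff of an alliance of size $k$ by $kr/n-1<0$. In all cases, (G2) holds with $a_j^+=d_j$, and (G3) holds by the choice of target. ∎

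## Conclusions and Future Work

One player, using only her own actions, can lead any number of patient and slowly learning Q-learners from mutual defection to lasting cooperation in every public goods game with $1<r<n$. The teaching takes $O(1/\alpha)$ rounds, and a memory-one strategy sustains the result. The same power can do harm: by Corollary 1, one firm can teach independent pricing algorithms to raise their prices.

Several limits remain. The theorems start from collapsed tables, so they do not cover learners who already sustain some other convention. They are asymptotic in $\varepsilon$ and then in $\alpha$, and the constants in the time bound and in the restriction on $\alpha$ deteriorate rapidly with $n$. The two bounds of Theorem 2 match in order only for fixed $r$. It would be valuable to find the exact patience threshold, and to extend the method to average-reward learners and to learners that use function approximation.

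## References

Arslantas, Y.; Yuceel, E.; and Sayin, M. O. 2024. Strategizing against Q-learners: A control-theoretical approach. arXiv:2403.08906.

Banchio, M., and Mantegazza, G. 2022. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Bertrand, Q.; Duque, J. A.; Calvano, E.; and Gidel, G. 2025. Self-play Q-learners can provably collude in the iterated prisoner's dilemma. In *ICML*.

Foerster, J.; Chen, R. Y.; Al-Shedivat, M.; Whiteson, S.; Abbeel, P.; and Mordatch, I. 2018. Learning with opponent-learning awareness. In *AAMAS*.

Geng, Y.; Chen, X.; Wang, X.; Zheng, H.; Liu, L.; Tang, S.; and Fu, F. 2026. Learning to cooperate in a changing world: How caring about the future promotes cooperation across scales. arXiv:2609.34005.

Hardin, G. 1968. The tragedy of the commons. *Science* 162:1243–1248.

Hilbe, C.; Wu, B.; Traulsen, A.; and Nowak, M. A. 2014. Cooperation and control in multiplayer social dilemmas. *PNAS* 111(46):16425–16430.

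Li, K., and Hao, D. 2019. Cooperation enforcement and collusion resistance in repeated public goods games. In *AAAI*. arXiv:1811.06126.

Meylahn, J. M., and Schäfer, M. 2026. Equilibrium stability as a driver of cooperation among Q-learners. arXiv:2607.13607.

Press, W. H., and Dyson, F. J. 2012. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *PNAS* 109(26):10409–10413.

Souly, A.; Willi, T.; Khan, A.; Kirk, R.; Lu, C.; Grefenstette, E.; and Rocktäschel, T. 2023. Leading the pack: N-player opponent shaping. arXiv:2312.12564.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202.

Watkins, C. J. C. H., and Dayan, P. 1992. Q-learning. *Machine Learning* 8:279–292.

Zhang, B. H.; Farina, G.; Anagnostides, I.; et al. 2023. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

Zhang, H.; Du, S.; and Dong, R. 2026. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081.
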